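# Frozen Linear-Critic Backbones for Wireless Random Access: A Square-Root Law for Uniformly Evaluating Local Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Oh et al. accelerate multi-agent reinforcement learning (MARL) for random access (RA) by training a task-specific head on a frozen, reward-agnostic critic backbone. Their guarantee assumes that this critic approximates the value of every policy in every state. We determine how wide the backbone must be when the head is linear.

We consider $K$ devices on a collision channel, with discount factor $\gamma$, horizon $h=1/(1-\gamma)\ge2$, and ages capped at $\Lambda\ge1000(K+h)^2$. Rewards are additive across devices, and each device acts on its own age. For a fixed uniform error of at most $1/200$ of one packet's maximum value, the least width is $\Lambda^{E}$, where $E=\min\{K,\sqrt{Kh}\}$ up to a factor $O(\log^2h)$. For fixed $\gamma$, the least width is $\Lambda^{\Theta(\sqrt K)}$. The lower bound holds for every pretraining method and needs only the age-of-information reward. The upper bound is attained by an explicit backbone with exactly linear latent dynamics.

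## 1 Introduction

**1) Background and Motivations:** In an RA network, a packet is delivered only if all other devices stay silent. The value of one device's decision therefore depends on the whole network, and a critic must represent this dependence anew whenever the policies or the objective change.

Oh et al. [1] propose to do most of this work once. They pretrain a foundation model (FM) to predict the next state, freeze it, and train only a head online. Their convergence bound contains an error $\epsilon_{\rm critic}$, which their Assumption 6 takes uniformly over policies and inputs. The size of critic needed to make this error small is left open.

**2) The Width of a Reward-Agnostic Backbone:** The dynamics of the age of information (AoI) are simple, which suggests that polynomially many features might suffice. On the other hand, collisions couple all $K$ devices, which suggests that nearly all $\Lambda^K$ tabular features might be needed. For linear heads, own-age policies and fixed $\gamma$, we show that the correct exponent is $\sqrt K$.

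**3) Our Approach and Contributions:** We study the approximate rank of the matrix of values indexed by states and policies. Under Assumptions 1 and 2 below, we prove the following.

- We determine the least backbone width for uniformly accurate linear evaluation of own-age policies. The exponent is tight up to a constant for fixed $\gamma$ and accuracy $\epsilon$, and up to $O(\log^2(h/\epsilon))$ in general. The lower bound extends to the parameter count of neural heads that stay close to their linearization.

- We prove two structural results about the collision channel. Own-age policies can make it evaluate a Boolean circuit, one gate per slot. Conversely, $O(\log T)$ greedy matchings select a small set of devices that reproduces its first $T$ outcomes.

- For fixed $\gamma$, we show that width $2^{\Omega(\sqrt K)}$ is needed even for age-threshold policies, and even if only optimal values of AoI monitoring tasks are requested. We also prove a weaker bound for mean-square error.

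## 2 Related Work

**1) Learning-driven RA Network Optimization:** Reward-consensus actor-critic for RA was introduced in [2]. The analysis in [1] builds on [3], which makes the same uniform approximation assumption. Such analyses keep the network weights in a ball around initialization, where the network is close to its linearization [4]. Small critics can be justified when agents interact sparsely [5], but a single collision domain has no such sparsity.

**2) Reward-Agnostic Representations:** Successor features transfer across rewards for a fixed policy [6]. Bellemare et al. [7] seek features that serve all policies, and Zheng et al. [8] examine whether one representation can serve all rewards. Factored dynamics need not give factored values [9], and exact linear completeness for all policies forces a Markov game to be essentially tabular [10, App. D]. Experiments show that predictive objectives can discard relevant information [11]. To our knowledge, matching bounds on the approximate feature dimension of an RA model were not known.

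**3) Approximate Rank and Polynomial Approximation:** The $2^{\Omega(\sqrt n)}$ approximate rank of set disjointness goes back to [12, 13]. We use Sherstov's more general theorems [14, 15]. The orthogonality argument behind our mean-square bound is standard (see [16]).

Our upper bound extracts polynomials from a quantum query algorithm [17], and it accelerates a classical scan in the manner of Lin and Lin [18]. The closest technical result is due to Bun, Kothari and Thaler [19]. They give degree $\tilde O(\sqrt{KT})$ for any function of $T$ conjunctions on $K$ shared inputs, with tightness shown by a parity of conjunctions. The channel is not directly of this form, because a device changes its future transmissions once it succeeds. Lemma 1 handles this feedback.

## 3 System Model and Problem Formulation

### 3.1 Network System and the RA Protocol

There are $K\ge2$ saturated devices. Each contention round counts as one slot, so we ignore the different physical durations of idle and busy rounds. The state is the age vector $s=(\ell_1,\dots,\ell_K)\in\{0,\dots,\Lambda\}^K$.

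Let $\sigma_k(t)=1$ if device $k$ is the only transmitter in slot $t$, and $\sigma_k(t)=0$ otherwise. Then

$$\ell_k(t+1)=(1-\sigma_k(t))\min\{\ell_k(t)+1,\Lambda\}. \tag{1}$$

The *ACK sequence* records which device, if any, succeeds in each slot.

Under a *local policy* $\pi$, each device $k$ transmits independently with probability $\pi_k(\ell_k)$. Slotted ALOHA and age-threshold ALOHA [20] are examples. A *threshold policy* has $\pi_k(\ell)=\mathbf 1\{\ell\ge\Gamma_k\}$.

### 3.2 RA Network Optimization Tasks

**Assumption 1 (Additive Bounded Rewards).** A task gives each device a reward $r_k(\ell_k,\sigma_k)\in[-1,1]$.

This includes weighted throughput and arbitrary age penalties. The *Fair-AoI* reward of [1] is, after scaling, $r_k=-\ell_k/\Lambda$. A *monitoring task* uses this reward on a subset of the devices and zero on the rest. The two rate rewards of [1] depend on running averages outside the state, and we do not treat them.

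We normalize values as

$$V^\pi(s)=(1-\gamma)\,\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t\sum_k r_k(\ell_k(t),\sigma_k(t))\,\Big|\,s(0)=s\Big]. \tag{2}$$

Under Fair-AoI, one additional delivery is then worth at most $1$. We write $V^*$ for the optimal value over all schedulers.

### 3.3 The Backbone Width Problem

A *backbone of width $D$* is any map $\phi$ from states to $\mathbb R^D$. It is *$\epsilon$-accurate* for a family of functions if every member $V$ has a head $w\in\mathbb R^D$ with

$$\max_s|V(s)-\langle w,\phi(s)\rangle|\le\epsilon .$$

Let $D^*$ be the least width that is $\epsilon$-accurate for all tasks and all local policies. We place no restriction on how $\phi$ or $w$ is obtained.

**Assumption 2 (Parameters).** We have $h=1/(1-\gamma)\ge2$ and $0<\epsilon\le1/200$. Also, $\Lambda=4M\ge1000(K+h)^2$ for an integer $M$.

Since $M\ge1000Kh$, this gives

$$\tfrac14\le\gamma^h\le e^{-1},\qquad(2K+1)\gamma^{M-K}\le10^{-4}. \tag{3}$$

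## 4 Limits of Reward-Agnostic Critic Backbones

We first describe the backbone and the selection algorithm behind its accuracy. We then construct hard policies, and finally state and prove the bounds.

### 4.1 Backbone Architecture Design

For $1\le d\le K$, let $\phi_d$ consist of all indicators $\mathbf 1\{\ell_S=v\}$, where $S$ is a set of $d$ devices and $v\in\{0,\dots,\Lambda\}^S$. Its span contains every sum of functions that each depend on at most $d$ ages. Its width is

$$\binom Kd(\Lambda+1)^d\le\Lambda^{2d}. \tag{4}$$

By (1), the next ages of $S$ depend only on $\ell_S$ and the joint action $a$. Hence there are matrices $P_a$ with

$$\phi_d(s(t+1))=P_{a(t)}\,\phi_d(s(t)). \tag{5}$$

Every $\phi_d$ is therefore a lossless embedding with an exact linear forward model.

### 4.2 Contender Selection Algorithm Design

Fix a local policy, a horizon $T$, and coins $U_{k,t}\in[0,1)$. Device $k$ transmits in slot $t$ exactly when $U_{k,t}<\pi_k(\ell_k(t))$. Define its *plan* as

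$$X_k=\{0\le t<T:\ U_{k,t}<\pi_k(\min\{\ell_k(0)+t,\Lambda\})\}.$$

The plan depends on the initial state only through $\ell_k(0)$. The device follows it up to and including its first success.

> **Algorithm 1: Layered contender selection**
>
> 1. Set $R=\lfloor\log_2T\rfloor+3$. Create an empty cell $(j,t)$ for each layer $1\le j\le R$ and slot $0\le t<T$.
> 2. For $k=1,\dots,K$, look for an empty cell $(j,t)$ with $t\in X_k$.
>    - If one exists, *keep* $k$ and place it in the lexicographically first such cell.
>    - Otherwise, *discard* $k$.

**Lemma 1.** *Algorithm 1 keeps at most $RT$ devices. Run alone with the same coins, these devices produce the same first $T$ ACKs as the full network.*

*Proof.* There are $RT$ cells, which gives the first claim.

Call a device a *winner* if it succeeds before slot $T$ in the full network. Let $t_k$ be the first success of winner $k$. These slots are distinct, and $t_k\in X_k$. A non-winner follows its plan throughout, so its plan contains none of them.

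Let $\nu_j$ be the number of winners not placed in layers $1,\dots,j$. Thus $\nu_0\le T$. When such a winner $k$ was scanned, cell $(j,t_k)$ was already occupied. Its occupant has $t_k$ in its plan and is therefore a winner. Different winners $k$ give different occupants.

Layer $j$ holds exactly $\nu_{j-1}-\nu_j$ winners, so

$$\nu_j\le\nu_{j-1}-\nu_j .$$

It follows that $\nu_{R-2}\le T/2^{R-2}<1$. Hence all winners are kept, and the last two layers hold only non-winners.

Now suppose that the two networks have the same ACKs before slot $t$. The kept devices then act identically in slot $t$. If no discarded device transmits, the outcomes agree.

If a discarded device transmits, then it is a non-winner and $t$ is in its plan. Cells $(R-1,t)$ and $(R,t)$ must therefore be occupied. Their occupants are two kept non-winners, which both transmit in slot $t$. Both networks thus have a collision, and induction completes the proof. ∎

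### 4.3 Hard Policy Design

This subsection uses the Fair-AoI reward. We first show that the difference of two values reveals the outcome of one slot.

**Lemma 2.** *Fix a deterministic policy and $1\le L\le K$. Let $s^-$ and $s^+$ differ only in the age of one device, the probe, which is $M$ in $s^-$ and $3M$ in $s^+$. Suppose that the two runs have identical actions in slots $t<M$, and that in this period the probe can succeed only in slot $L-1$. Put $f=0$ if it succeeds there and $f=1$ otherwise. Then*

$$\Big|2\gamma^{-L}\big(V^\pi(s^-)-V^\pi(s^+)\big)-(\gamma^{-L}-1)-f\Big|\le10^{-4}. \tag{6}$$

*Proof.* Before slot $M$, only the probe's age differs, and it stays below the cap. The total reward therefore differs by $1/2$ for $t<L$ and by $f/2$ for $L\le t<M$. Afterwards it differs by at most $K$. Thus

$$V^\pi(s^-)-V^\pi(s^+)=\tfrac12(1-\gamma^L)+\tfrac f2(\gamma^L-\gamma^M)+\xi,\qquad|\xi|\le K\gamma^M .$$

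Multiply by $2\gamma^{-L}$ and apply (3). ∎

Let $N=\lfloor K/2\rfloor$, and let $q$ be the largest power of two not exceeding $M/(2K)$. Then $q\ge\Lambda/(16K)\ge\sqrt\Lambda$.

For each $k\le N$, take a label $x_k=(i_k,b_k)\in[q]\times\{0,1\}$ and a table $y_k\in\{0,1\}^q$. Define

$$z_k(x,y)=y_k(i_k)\oplus b_k .$$

We will store $x$ in the state and $y$ in the policy.

A *circuit* is a sequence of gates $0,\dots,L-1$. Each gate is an OR of inputs $z_k$, earlier gates, and negations of earlier gates. The last gate is the output.

**Lemma 3.** *Let a circuit with $L\le N$ gates compute $f:\{0,1\}^N\to\{0,1\}$. There are states $s_x^\pm$ depending only on $x$, and deterministic local policies $\pi^y$ depending only on $y$, for which (6) holds with the bit $f(z(x,y))$.*

*Proof.* Identify the labels with $0,\dots,2q-1$. Each device transmits exactly at the ages listed below.

- **Inputs.** Device $k\le N$ starts at age $M+k+Kx_k\le2M$. For every label $x'=(i,b)$ with $y_k(i)\oplus b=1$, and every gate $t$ that reads $z_k$, it transmits at age $M+k+Kx'+t$. Since $t<K$, different pairs $(x',t)$ give different ages.

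- **Gates.** Gate $j<L-1$ is device $N+1+j$, which starts at age $A=M+N+1+j$. It transmits at age $A+j$. For each later gate $t$, it also transmits at age $A+t$ if $t$ reads gate $j$, and at age $t-j-1$ if $t$ reads its negation.

- **Output.** Gate $L-1$ is device $N+L$, the probe. It starts at age $M$ or $3M$, and transmits at ages $M+L-1$ and $3M+L-1$.

- **Others.** Every remaining device $k$ starts at age $M+k$ and never transmits.

We show by induction on $t<L$ that only the device of gate $t$ can succeed in slot $t$, and that it succeeds exactly when gate $t$ has value $0$.

That device has not transmitted before. It therefore reaches its first listed age in slot $t$ and transmits, so nobody else can succeed. Later gate devices are silent.

No input device has been reset. Hence input $k$ transmits exactly when $z_k=1$ and gate $t$ reads it. An earlier gate $j$ has age $A+t$ if its value was $1$, and age $t-j-1$ if its value was $0$. Hence it transmits exactly when it supplies a true literal to gate $t$. This proves the claim.

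From either initial state, the probe transmits before slot $M$ only in slot $L-1$. Indeed, its age stays in $[M,2M)$ or $[3M,4M)$ until a reset, and below $M$ afterwards. By induction, all actions in the two runs coincide before slot $M$. Lemma 2 now applies. ∎

These states have distinct ages below the cap, so they are reachable under slotted ALOHA.

### 4.4 Theoretical Performance Analysis

We use four known results. Write $\widetilde{\deg}(f)$ for the least degree of a real polynomial that is within $1/3$ of $1-2f$ on the Boolean cube.

**Fact 1** ([14, Thm. 1.4], with parameters $1/3$ and $1/6$). Let $q\ge2$ and $f:\{0,1\}^N\to\{0,1\}$. Suppose that a linear space of functions of $x$ contains the constants and, for every $y$, a function uniformly within $1/12$ of $f(z(\cdot,y))$. Then its dimension is at least $q^{\widetilde{\deg}(f)}/49$.

**Fact 2** ([15, 21]). The parity of $n$ ORs on disjoint blocks of $B$ bits has $\widetilde{\deg}=\Omega(n\sqrt B)$.

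**Fact 3** ([22]). A quantum algorithm finds the minimum of $n$ distinct values with probability at least $1/2$, using $O(\sqrt n)$ queries.

**Fact 4** ([17]; see [23] for non-binary inputs). If a quantum algorithm makes $Q$ queries to $(\ell_1,\dots,\ell_K)$, then each output probability is a polynomial of degree at most $2Q$ in the indicators $\mathbf 1\{\ell_k=v\}$.

Quantum algorithms serve only to prove that a suitable linear head exists. Below, $c,C>0$ denote absolute constants.

**Theorem 1.** *Under Assumptions 1 and 2,*

$$c\min\Big\{K,\sqrt{Kh\log\tfrac1\epsilon}\Big\}\ \le\ \log_\Lambda D^*\ \le\ C\min\Big\{K,\sqrt{Kh}\,\log^2\tfrac h\epsilon\Big\}.$$

*The upper bound is attained by a backbone $\phi_d$. The lower bound already holds for the Fair-AoI task and deterministic local policies.*

*Proof of the upper bound.* Fix a task and a local policy, and set $T=\lceil h\ln(4h/\epsilon)\rceil$.

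*Step 1: Truncation.* For an ACK sequence $o$ of length $T$, let $Y(s,o)$ be the normalized return when the ACKs follow $o$ and nobody succeeds afterwards. Then

$$Y(s,o)=\sum_kY_k(\ell_k,o),\qquad|Y_k|\le1,$$

where $Y_k$ depends on $o$ only through the successes of device $k$. Two sequences involve at most $2T$ devices, so

$$|Y(s,o)-Y(s,o')|\le4T. \tag{7}$$

In a slot $t\ge T$, an infinite run differs from its truncation in at most $t-T+1$ devices. Truncation therefore changes the return by at most

$$2(1-\gamma)\sum_{t\ge T}(t-T+1)\gamma^t=2h\gamma^T\le\epsilon/2. \tag{8}$$

*Step 2: Simulating Algorithm 1.* Fix the coins $U$. Put $m=RT$ and $\rho=\lceil\log_2(8Tm/\epsilon)\rceil$.

Given the currently occupied cells, call a device *marked* if its plan contains a slot with an empty cell. This is a function of its initial age alone. The next kept device is the first marked device after the last kept one.

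To find it, examine windows of lengths $1,2,4,\dots$ that begin just after the last kept device. In each window, apply Fact 3 independently $\rho$ times, giving device $k$ the value $k$ if it is marked and $K+k$ otherwise. Read the ages of the returned devices, and take the first marked one among them. Stop when a marked device is obtained, or after the window has reached device $K$.

A window with no marked device causes no error. The first window containing one returns the correct device except with probability $2^{-\rho}$. Thus the whole scan is correct except with probability $m2^{-\rho}\le\epsilon/(8T)$.

A correct scan makes at most $m+1$ searches, over gaps $g_i$ with $\sum_ig_i\le K$. By Cauchy–Schwarz, its cost $O(\rho\sum_i\sqrt{g_i})$ is at most some

$$Q=O\big(\rho\sqrt{K(m+1)}\big)=O\big(\sqrt{Kh}\log^2(h/\epsilon)\big).$$

If the scan would exceed $Q$ queries, stop and output the sequence with no successes. Otherwise, simulate the kept devices, whose ages have been read, and output their ACK sequence. By Lemma 1, the output is the true sequence except with probability $\epsilon/(8T)$.

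*Step 3: The head.* Let $p_U(o\mid s)$ be the output distribution. Average over independent uniform coins to define

$$\widehat V(s)=\mathbb E_U\sum_op_U(o\mid s)\,Y(s,o).$$

By (7) and (8), $|\widehat V-V^\pi|\le\epsilon/2+4T\cdot\epsilon/(8T)=\epsilon$. By Fact 4 and the additivity of $Y$, the function $\widehat V$ lies in the span of $\phi_d$ for $d=\min\{K,2Q+1\}$. This $d$ depends on neither the task nor the policy, so (4) gives the bound.

*Proof of the lower bound.* Set

$$L_0=\Big\lfloor\min\Big\{N,\ h\log_4\tfrac1{50\epsilon}\Big\}\Big\rfloor\ge1,\qquad n=\lceil L_0/4\rceil,\qquad L=4n-3\le L_0 .$$

Then $n=\Omega(\min\{K,h\log(1/\epsilon)\})$, and (3) gives $\epsilon\gamma^{-L}\le1/50$.

Take $n$ disjoint input blocks of size $\lfloor N/n\rfloor$. One gate computes the OR of each block. Three gates compute each negated XOR, since

$$\neg(a\oplus b)=\neg(a\vee b)\vee\neg(\neg a\vee\neg b).$$

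Negated gates can be read directly. Hence $L$ gates compute a function $f$ that is the parity of the ORs or its complement. By Fact 2, $\widetilde{\deg}(f)=\Omega(\sqrt{nN})$.

Apply Lemma 3 to $f$. Given an $\epsilon$-accurate backbone $\phi$ of width $D$, let $\mathcal F$ be spanned by the constants and the coordinates of

$$x\mapsto\phi(s_x^-)-\phi(s_x^+).$$

For each $y$, substitute the critic of $\pi^y$ for its value in (6). This gives a member of $\mathcal F$ whose uniform distance from $f(z(\cdot,y))$ is at most

$$4\epsilon\gamma^{-L}+10^{-4}<1/12. \tag{9}$$

Fact 1 yields $D+1\ge q^{\widetilde{\deg}(f)}/49$. Since $q\ge\max\{128,\sqrt\Lambda\}$ and $\widetilde{\deg}(f)\ge1$, we obtain $\log_\Lambda D=\Omega(\sqrt{nN})$, as claimed. ∎

The circuit policies give the sharp dependence on the horizon. Exponential growth in $\sqrt K$ also occurs for much simpler families.

**Theorem 2.** *Under Assumptions 1 and 2:*

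*(a) A backbone that is $\epsilon$-accurate for the Fair-AoI values of all threshold policies has width $\Omega(2^{c\sqrt K})$.*

*(b) A backbone that is $\epsilon$-accurate for the optimal values of all monitoring tasks has width $\Omega(2^{c\sqrt{K/h}})$.*

*(c) For fixed $\gamma$ and $\epsilon$, some $\phi_d$ with $d=O(\sqrt K)$ is $\epsilon$-accurate for the optimal values of all tasks.*

*Proof.* For $q=2$, the OR of the bits $z_k$ indicates whether the sets $\{(k,i_k,b_k)\}_k$ and $\{(k,i,b):y_k(i)\ne b\}$ intersect. Both lie in a universe with four points per bit. Facts 1 and 2 therefore imply:

($\star$) A space that contains the constants and approximates $x\mapsto\mathbf 1\{x\cap y\ne\emptyset\}$ uniformly within $1/12$, for every $y\subseteq[n]$, has dimension $\Omega(2^{c\sqrt n})$.

Call device $k$ *young* if it starts at age $k$, and *old* if it starts at age $2M+k$.

(a) Let $x,y\subseteq[K-1]$. A device $k<K$ is old if $k\in x$ and young otherwise. Its threshold is $2M$ if $k\in y$ and $\Lambda$ otherwise. Device $K$ is the probe, with threshold $M$.

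If $x\cap y\neq\emptyset$, every slot before $M$ is a collision. Otherwise, the probe succeeds in slot $0$, and nobody transmits again before slot $M$. Lemma 2 applies with $L=1$, and (9) holds because $\gamma\ge1/2$. Now apply ($\star$) to $\mathcal F$.

(b) Let $J$ be the monitored set, and suppose that every device is young or old. Without the cap,

$$\ell_k(t)=\ell_k(0)+t-\sum_{u<t}\sigma_k(u)\,(\ell_k(u)+1).$$

A monitored success in slot $u$ therefore adds $\gamma^{u+1}(\ell_k(u)+1)/\Lambda$ to the return. The main part of this gain is $\gamma^{u+1}/2$ for an old device's first success, and zero for any other success.

The remainders total at most $\sum_u\gamma^{u+1}(K+u+1)/\Lambda\le10^{-3}$. The cap changes each age by at most $t$, and only for $t\ge M$, so it changes the return by at most $K\gamma^M$.

If $j$ monitored devices are old, serving them consecutively maximizes the main part. Thus

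$$V^*(s)=-\sum_{k\in J}\frac{\ell_k+\gamma h}{\Lambda}+\frac12\sum_{u<j}\gamma^{u+1}+\xi,\qquad|\xi|\le0.002 .$$

From the first $K-1$ devices, form $n=\lfloor(K-1)/g\rfloor$ groups of size $g=\lceil4h\rceil$. For $x,y\subseteq[n]$, make the groups in $x$ old and the other devices young. Monitor the groups in $y$ together with device $K$.

Let $\Delta$ be the change in $V^*$ when device $K$ is made old. Then

$$\big|(2\Delta+1)/\gamma-\gamma^{g|x\cap y|}\big|\le0.008/\gamma .$$

The power equals $1$ when $x$ and $y$ are disjoint, and is at most $e^{-4}$ otherwise. Replacing $V^*$ by its critic therefore approximates the disjointness indicator within $(4\epsilon+0.008)/\gamma+e^{-4}<1/12$. These approximations and the constants span a space of dimension at most $D+1$, so ($\star$) applies.

(c) Take $T$ as in Theorem 1. By (8), $|V^*(s)-\max_oY(s,o)|\le\epsilon/2$.

For each nonempty set $P$ of slots, rank the devices by their gain in $Y_k$ from succeeding exactly in $P$ rather than never, breaking ties by index. A schedule uses at most $T$ devices. If the device assigned to $P$ is outside the top $T$ for $P$, then an unused top device can replace it without loss. Hence these top lists determine an optimal $o$.

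At most $T2^T$ applications of Fact 3 find the lists. After repetition, this costs $O_{\gamma,\epsilon}(\sqrt K)$ queries and fails with probability at most $\epsilon/(8T)$. Step 3 above completes the proof. ∎

We next relax uniform accuracy to mean-square accuracy.

**Theorem 3.** *Under Assumption 2, there is a policy-independent state distribution $\mu$ with the following property. If the Fair-AoI value of every local policy has a head with $\mathbb E_\mu(V^\pi-\langle w,\phi\rangle)^2\le\epsilon^2$, then*

$$\log_\Lambda D\ge c\min\{K,\ h\log(1/\epsilon)\}.$$

*Proof.* Use $n$, $L$ and $\mathcal F$ from the lower bound of Theorem 1, now with blocks of size one. Let $\mu$ be uniform on the states $s_x^\pm$.

For uniform $x$, the difference of the critic's errors at $s_x^-$ and $s_x^+$ has $L^2$ norm at most $2\epsilon$. Thus (9) holds in $L^2$, and each function $1-2f(z(\cdot,y))$ is within $1/6$ of $\mathcal F$.

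Let each of $y_1,\dots,y_n$ range over the rows of a $q\times q$ Hadamard matrix, written as bits. The resulting $q^n$ functions are orthonormal. Each has squared projection at least $35/36$ on $\mathcal F$. Bessel's inequality gives $D+1\ge35q^n/36$. ∎

The discounted visitation distribution started from $\mu$ dominates $\mu/h$. The same bound therefore follows from root-mean-square error $\epsilon/\sqrt h$ under each policy's own visitation distribution.

These results have three consequences for FM-aided MARL.

**First**, exact forward prediction does not certify a good linear critic. Every $\phi_d$ satisfies (5). For fixed $\gamma$ and $\epsilon$, however, Theorem 1 and (4) show that accuracy begins only at $d=\Theta(\sqrt K)$.

**Second**, a neural head does not help while it stays close to its linearization. Let $F(\phi(s);w)$ have $P$ trainable weights and a fixed initialization $w_0$. Suppose that its admissible weights satisfy, in all states,

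$$\big|F(\phi(s);w)-F(\phi(s);w_0)-\langle\nabla_wF(\phi(s);w_0),w-w_0\rangle\big|\le\epsilon_{\rm lin}.$$

Then $F$ and $\nabla_wF$ at $w_0$ form a backbone of width $P+1$. If Assumption 6 of [1] holds for local Fair-AoI policies with $\epsilon_{\rm critic}+\epsilon_{\rm lin}\le1/200$ in the units of (2), then

$$P+1\ge\Lambda^{c\min\{K,\sqrt{Kh}\}}\quad\text{for every frozen FM.}$$

With the reward $-\ell_k/(\omega_{\sf FA}K)$ of [1], averaged over devices, this tolerance is at least $5h/\omega_{\sf FA}$ and does not shrink with $K$. Giving the FM a history does not affect this uniform bound, since we may attach one fixed history to each hard state. Values are continuous in the policy, so the bound also covers softmax actor classes that approximate the hard policies arbitrarily well.

**Third**, locality is essential to the upper bound. A probe that sees all ages can transmit exactly in those states $s_x^\pm$ where $z_1\oplus\dots\oplus z_N=0$, while all other devices stay silent. Lemma 2 with $L=1$, together with Facts 1 and 2, then forces width $\Lambda^{\Omega(K)}$ for unrestricted policies.

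## 5 Conclusion

For additive rewards, own-age policies, a sufficiently large age cap, and fixed discount and accuracy, a uniformly accurate frozen backbone with linear heads has least width $\Lambda^{\Theta(\sqrt K)}$. Better pretraining therefore cannot make the uniform critic error of [1] small with a polynomial-size, nearly linear head.

These bounds are asymptotic and do not contradict the gains reported in [1] for $K\le8$. They also leave room for heads that learn new features, and for actors that succeed with an inaccurate critic. The least width under each policy's stationary distribution remains open.
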